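# Nonlinear Stepsize Control with Exact Hessians: Sharp Thresholds for Convergence of the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonlinear stepsize control (NSC) framework contains trust-region algorithms whose radius is proportional to the power $\beta\in[0,1]$ of a criticality measure, and Newton algorithms regularized by the power $p>2$ of the step norm. We determine which exponents force bounded iterates to converge to a single point. We assume exact Hessians, steps that achieve a fixed fraction of the optimal model decrease, and a stepsize parameter that is bounded above. If $\beta\ge 1/2$, or $p\le 4$, then on every real-analytic function, and more generally on every $C^2$ function definable on balls in an o-minimal structure, the iterates either tend to infinity or converge with finite length to a critical point. The proof rests on a second-order Kurdyka–Łojasiewicz inequality. Both thresholds are sharp: for every $\beta<1/2$ and every $p>4$, there are a nonnegative polynomial in four variables and a starting point for which the iterates are bounded and accumulate on a whole segment. The same failure occurs for all $\beta$ and $p$ if the stepsize parameter is multiplied by a fixed factor, without a cap, after each very successful iteration.

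**Keywords** Trust-region methods · Regularization methods · Convergence of iterates · Kurdyka–Łojasiewicz inequality · Unconstrained optimization

**Mathematics Subject Classification** 90C30 · 65K05 · 49M15 · 49M37 · 26D10 · 03C64

## 1 Introduction

This work concerns the iterates produced by a family of methods for smooth, possibly non-convex, unconstrained minimization. The nonlinear stepsize control (NSC) framework of Toint [1] gives a common description of the classical trust-region method [2], of the method of Fan and Yuan [3], whose radius is proportional to the gradient norm, and of cubic regularization [4,5]. Grapiglia, Yuan and Yuan [6,7] studied its worst-case complexity. In [7], they treated trust-region radii proportional to any power $\beta\in[0,1]$ of a first- or second-order criticality measure, as well as the regularization algorithms of [8] with any power $p>2$. For these algorithms, the orders of their bounds do not depend on $\beta$ or $p$.

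Complexity bounds do not say whether the iterates converge. When critical points are not isolated, the usual tool for this question is the gradient inequality of Łojasiewicz [9] and Kurdyka [10]; see [11,12]. Absil, Mahony and Andrews [11] proved that bounded iterates converge on analytic functions under a descent condition of the form
$$f(x_k)-f(x_{k+1})\ge c\,\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|.$$
This holds when the radius is a bounded multiple of the gradient norm, but Newton steps can violate it. Noll and Rondepierre [13] obtained convergence of a trust-region method by adding a curvature-based acceptance test. Zhou, Wang and Liang [14] proved finite length for cubic regularization. Rebjock and Boumal [15] showed that non-isolated minimizers may fail to capture the classical trust-region method with exact subproblem solutions. For radii tied to a criticality measure, Rieussec and Bastin [16] discuss convergence of the whole sequence near critical points with positive definite Hessian. We are not aware of earlier work that identifies the exponents $\beta$ and $p$ for which the iterates must converge.

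In this paper, we identify these exponents for algorithms that use exact Hessians, achieve a fixed fraction of the optimal model decrease, and keep the stepsize parameter bounded above. There are three contributions. Firstly, for $C^2$ definable functions, we prove a Kurdyka–Łojasiewicz (KL) inequality for the decrease of the quadratic Taylor model. Its remainder is of fourth order in the radius, although the Taylor error is in general of third order even for polynomials. Secondly, we deduce that bounded iterates converge with finite length on such functions whenever $\beta\ge1/2$ or $p\le4$. No non-degeneracy assumption and no change in the ratio test are needed. Thirdly, for every $\beta<1/2$ and every $p>4$, we construct a polynomial and a starting point that give bounded, non-convergent iterates. In these examples all Hessians at the iterates are positive definite, all subproblems are solved exactly, and all iterations are very successful.

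Section 2 describes the algorithms and collects some standard facts. The inequality and the convergence theorem are proved in Sect. 3. The counterexamples are given in Sect. 4, and Sect. 5 contains concluding comments.

## 2 Preliminaries on the Algorithms and on Definable Functions

We consider the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is twice continuously differentiable. Norms are Euclidean. We write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$, $\tau_k=\lambda_{\min}(H_k)$, and
$$T(x,s)=f(x)+\nabla f(x)^Ts+\tfrac12 s^T\nabla^2f(x)s,\qquad \Phi(x,r)=\max_{\|s\|\le r}\{f(x)-T(x,s)\}.\tag{2}$$
The quantity $\Phi$ is the second-order optimality measure used by Cartis, Gould and Toint [17].

We study three classes of NSC algorithms from [7], here with exact Hessians. Each is specified by a model $m_k$ and a set $\mathcal F_k$ of admissible steps, in terms of a stepsize parameter $\delta_k>0$.

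- **Class T1** (first-order radius). For $\alpha\in(0,1]$ and $\beta\in[0,1]$, with $0^0=1$,
$$m_k(x_k+s)=T(x_k,s),\quad \mathcal F_k=\{s:\|s\|\le\Delta_k\},\quad \Delta_k=\delta_k^\alpha\upsilon_k^\beta,\quad \upsilon_k=\|g_k\|.$$
- **Class T2** (second-order radius). The same, with $\upsilon_k=\max\{\|g_k\|,-\tau_k\}$.
- **Class R** (regularization). For $p>2$,
$$m_k(x_k+s)=T(x_k,s)+\frac{\|s\|^p}{p\,\delta_k},\qquad \mathcal F_k=\mathbb R^n.$$

The predicted decrease and its optimal value are denoted by
$$P_k=m_k(x_k)-m_k(x_k+s_k),\qquad P_k^*=\max_{s\in\mathcal F_k}\{m_k(x_k)-m_k(x_k+s)\}.$$

**Algorithm 1.** (NSC algorithm with exact Hessians)

**Step 0** Select a class, a point $x_1$, and constants $\delta_1>0$, $\kappa_c\in(0,1]$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$. Put $k=1$.

**Step 1** If $P_k^*=0$, stop. Otherwise, find $s_k\in\mathcal F_k$ with
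$$P_k\ge\kappa_cP_k^*.\tag{3}$$

**Step 2** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/P_k$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 3** Choose
$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k],&\rho_k<\eta_1,\\ [\gamma_2\delta_k,\gamma_3\delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_4\delta_k],&\rho_k\ge\eta_2,\end{cases}\tag{4}$$
increase $k$ by one, and return to Step 1.

Iteration $k$ is called successful if $\rho_k\ge\eta_1$ and very successful if $\rho_k\ge\eta_2$. If the algorithm stops, we extend $\{x_k\}$ as a constant sequence. The last point then satisfies $g_k=0$, and also $H_k\succeq0$ in classes T2 and R.

Our convergence result uses two conditions:

**D1** The function $f$ is $C^2$, and its restriction to each closed ball is definable in an o-minimal structure on the real field.

**D2** There exists $\delta_{\max}$ such that $\delta_k\le\delta_{\max}$ for all $k$.

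Condition D1 holds for all real-analytic functions and all $C^2$ semialgebraic functions. Condition D2 is enforced by taking $\delta_{k+1}=\min\{\gamma_4\delta_k,\delta_{\max}\}$ in the last case of (4). In class R it is the usual positive lower bound on the regularization weight. For gradient-scaled radii, such a cap is used in [16,18].

We need the following standard facts about o-minimal structures [10,19]:

**F1** Sets and functions described by first-order formulas involving definable objects are definable. This covers derivatives and finite suprema.

**F2** A definable function $(0,\bar v)\to\mathbb R$ is $C^2$ and monotone on some interval $(0,\bar v')$.

**F3** A definable family of nonempty sets admits a definable selection.

**F4** A definable $C^1$ function on an open set has finitely many critical values.

The first lemma records elementary estimates for $\Phi$. Parts (a) and (b) are the familiar Cauchy and eigenvector estimates [2].

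**Lemma 2.1** *Let $g=\nabla f(x)$, $H=\nabla^2f(x)$, $\kappa_H\ge\max\{1,\|H\|\}$ and $r\ge0$.*

*(a) If $\|u\|=1$, $a=g^Tu>0$ and $u^THu\le c$ with $c>0$, then $\Phi(x,r)\ge\frac12\min\{ar,a^2/c\}$.*

*(b) $\Phi(x,r)\ge\frac12\min\{\|g\|r,\|g\|^2/\kappa_H\}$ and $\Phi(x,r)\ge-\frac12\lambda_{\min}(H)r^2$.*

*(c) $\Phi(x,r/2)\ge\Phi(x,r)/4$.*

*Proof* For (a), take $s=-\min\{r,a/c\}u$. The first bound in (b) is trivial if $g=0$, and otherwise it is (a) with $u=g/\|g\|$. For the second, take a leftmost eigenvector $s$ of length $r$ with $g^Ts\le0$. For (c), a maximizer $s$ in (2) satisfies $g^Ts\le0$, since otherwise $-s$ would be better. Hence
$$f(x)-T(x,s/2)=-\tfrac12g^Ts-\tfrac18s^THs\ge\tfrac14\Phi(x,r).\qquad\square$$

## 3 Convergence of the Iterates for $\beta\ge1/2$ and $p\le4$

### 3.1 A Second-Order Kurdyka–Łojasiewicz Inequality

The theorem below is our main tool. As in Kurdyka's proof of the gradient inequality [10], we follow a definable curve that passes through a nearly worst point of each level set (compare the talwegs of [20]). The additional step is to bound the Hessian in the direction of this curve by means of the curvature of the curve.

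**Theorem 3.1** *Suppose that D1 holds. Let $B$ be a closed ball and let $\bar f\in\mathbb R$. Then there exist $\bar v>0$ and a continuous concave function $\varphi:[0,\bar v)\to[0,\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\bar v)$, such that*
$$\varphi'\big(f(x)-\bar f\big)\,\big[\Phi(x,r)+r^4\big]\ge r\tag{5}$$
*for all $r>0$ and all $x\in B$ with $0<f(x)-\bar f<\bar v$.*

*Proof* We shall reduce $\bar v$ finitely many times. Let $\kappa_H\ge1$ bound $\|\nabla^2f\|$ on $B$, and let $L_v=\{x\in B:f(x)=\bar f+v\}$. Since $f(B)$ is a compact interval, $L_v$ is either empty for all small $v>0$ or nonempty for all small $v>0$. Only the second case needs a proof. By F4, applied in a larger open ball, we may assume that $L_v$ contains no critical point for $v\in(0,\bar v)$. Define
$$\mu(v)=\sup\left\{\frac{r}{\Phi(x,r)+r^4}\;:\;x\in L_v,\ r>0\right\}.$$
Because $\Phi+r^4\ge\max\{\Phi,r^4\}\ge r\,\Phi^{3/4}$, we have
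$$\frac{r}{\Phi+r^4}\le\min\left\{\frac r\Phi,\ \Phi^{-3/4}\right\}.\tag{6}$$
By (6), Lemma 2.1(b) and the compactness of $L_v$, the number $\mu(v)$ is finite. The function $\mu$ is positive, and it is definable by F1. We shall show that it is integrable near $0$.

By F3, there are definable maps $X(v)\in L_v$ and $r(v)>0$ at which the quotient defining $\mu(v)$ is at least $\mu(v)/2$. By F2, we may assume that $X$ is $C^2$. Abbreviate
$$g=\nabla f(X(v)),\qquad H=\nabla^2f(X(v)),\qquad r=r(v),\qquad \Phi=\Phi(X(v),r(v)).$$
Differentiating $f(X(v))=\bar f+v$ gives $g^TX'=1$. Thus we can define
$$\ell=\|X'\|>0,\qquad u=X'/\ell,\qquad b=\|u'\|,$$
and $g^Tu=1/\ell$. The components of $X$ and $u$ are bounded and, by F2, may be assumed monotone. Therefore
$$\int_0^{\bar v}\ell\,dv<\infty\qquad\text{and}\qquad\int_0^{\bar v}b\,dv<\infty.\tag{7}$$

We may also assume that the positive function $v\,\ell(v)$ is monotone. If it were non-increasing, then $\ell(v)\ge c/v$ near $0$ for some $c>0$, contrary to (7). Hence it is non-decreasing, and so $-\ell'\le\ell/v$. Differentiating $g^Tu=1/\ell$, we obtain
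$$\ell\,u^THu+g^Tu'=-\frac{\ell'}{\ell^2}\le\frac1{v\ell},$$
and consequently
$$u^THu\le\frac1{\ell^2}\left(\frac1v+\|g\|\,b\,\ell\right).$$
Now apply Lemma 2.1(a) with $a=1/\ell$, and Lemma 2.1(b) together with $\|g\|\ge1/\ell$. This gives
$$2\Phi\ge\min\left\{\frac r\ell,\ \Big(\frac1v+\|g\|b\ell\Big)^{-1}\right\}\qquad\text{and}\qquad 2\Phi\ge\min\left\{\frac r\ell,\ \frac{\|g\|^2}{\kappa_H}\right\}.\tag{8}$$

*Case I:* $2\Phi\ge r/\ell$. Then (6) gives $\mu(v)\le4\ell$.

*Case II:* $2\Phi<r/\ell$. Then (8) gives $\|g\|\le(2\kappa_H\Phi)^{1/2}$ and
$$\frac1\Phi\le\frac2v+2\|g\|b\ell\le\frac2v+2(2\kappa_H\Phi)^{1/2}\,b\ell .$$
So either $\Phi^{-1}\le4/v$ or $\Phi^{-3/2}\le(32\kappa_H)^{1/2}b\ell$. By (6),
$$\mu(v)\le2\Phi^{-3/4}\le2(4/v)^{3/4}+2(32\kappa_H)^{1/4}\sqrt{b\ell}.$$

In both cases,
$$\mu(v)\le4\ell+2(4/v)^{3/4}+(32\kappa_H)^{1/4}(b+\ell),$$
and the right-hand side is integrable by (7). By F2, we may assume that $\mu$ is continuous and monotone. If it is non-increasing, take $\varphi(v)=\int_0^v\mu$. Otherwise $\mu$ is bounded near $0$, and a linear $\varphi$ suffices. $\square$

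**Remark 3.1** Dividing (5) by $r$ and letting $r\to0$ gives the usual KL inequality $\varphi'(f(x)-\bar f)\|\nabla f(x)\|\ge1$. If $f$ is analytic or semialgebraic, then $\mu$ is asymptotic to a constant times a power of $v$ [19]. In that case, (5) takes the form
$$\Phi(x,r)+r^4\ge c\,r\,(f(x)-\bar f)^\theta\qquad\text{for some }c>0\text{ and }\theta\in[0,1).$$

**Remark 3.2** The term $r^4$ cannot be replaced by $r^p$ with $p>4$. Take $f(t,y)=t^{3j+1}+\frac12(t^2-y)^2$ with an integer $j\ge2$, and $\bar f=0$. At $x=(t,t^2-t^{2j})$ with $t\downarrow0$, we have $f(x)\sim t^{3j+1}$. The model is strictly convex there, and its unconstrained decrease is at most $[\frac12+\frac14(3j+1)^2]\,t^{4j}$. The choice $r=t^{4j/p}$ would force
$$\varphi'(v)\ge c\,v^{-4j(p-1)/(p(3j+1))},$$
which is not integrable when $j(p-4)\ge p$.

### 3.2 Convergence Analysis

The following lemma shows where the restrictions on $\beta$ and $p$ enter.

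**Lemma 3.1** *Suppose that D2 holds, with $\beta\ge1/2$ in classes T1 and T2, or $p\le4$ in class R. For each closed ball $B$ there exists $\kappa_B>0$, depending only on $f$, $B$ and the constants of the algorithm, such that*
$$P_k\ge\kappa_B\big[\Phi(x_k,\|s_k\|)+\|s_k\|^4\big]\qquad\text{whenever }x_k\in B.\tag{9}$$

*Proof* Let $\kappa_H\ge1$ bound $\|\nabla^2f\|$ on $B$, and put $r=\|s_k\|$. By (3), it is enough to bound $P_k^*$ from below by a multiple of $\Phi(x_k,r)$ and by a multiple of $r^4$.

In classes T1 and T2, we have $P_k^*=\Phi(x_k,\Delta_k)\ge\Phi(x_k,r)$. Since $\upsilon_k$ and $\delta_k$ are bounded and $2\beta\ge1$, there is $c_1\ge1$ with $\Delta_k\le c_1$ and $\Delta_k^2\le c_1\upsilon_k$. By Lemma 2.1(b),
$$2P_k^*\ge\min\left\{\upsilon_k\Delta_k,\ \frac{\upsilon_k^2}{\kappa_H},\ \upsilon_k\Delta_k^2\right\}\ge\frac{\Delta_k^4}{c_1^2\kappa_H}\ge\frac{r^4}{c_1^2\kappa_H}.$$

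In class R, the inequality $P_k>0$ implies
$$\frac{r^p}{p\,\delta_k}\le\Phi(x_k,r)\le\|g_k\|r+\tfrac12\max\{0,-\tau_k\}\,r^2.\tag{10}$$
As $p>2$ and D2 holds, it follows that $r\le c_2$ for some constant $c_2$. By Lemma 2.1(c) and (10),
$$P_k^*\ge\Phi(x_k,r/2)-\frac{2^{-p}r^p}{p\,\delta_k}\ge\big(\tfrac14-2^{-p}\big)\Phi(x_k,r).$$
Finally, $p\le4$ and (10) give $\Phi(x_k,r)\ge c_2^{\,p-4}r^4/(p\,\delta_{\max})$. $\square$

We can now prove the convergence theorem. Once (5) and (9) are available, the length estimate is the standard telescoping argument of [11,12].

**Theorem 3.2** *Suppose that D1 and D2 hold. Let $\{x_k\}$ be generated by Algorithm 1, with $\beta\ge1/2$ in classes T1 and T2, or $2<p\le4$ in class R. Then either $\|x_k\|\to\infty$, or*
$$\sum_{k=1}^\infty\|x_{k+1}-x_k\|<\infty$$
*and $\{x_k\}$ converges to a point $x^*$ with $\nabla f(x^*)=0$. In classes T2 and R, this limit also satisfies $\nabla^2f(x^*)\succeq0$.*

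*Proof* We may assume that the algorithm does not stop and that $\{x_k\}$ has an accumulation point $x^*$. Apply Theorem 3.1 and Lemma 3.1 with $\bar f=f(x^*)$ and with $B$ the closed unit ball centered at $x^*$. The numbers $v_k=f(x_k)-\bar f$ are non-increasing and tend to $0$.

Put $\kappa_L=1/(\eta_1\kappa_B)$. We claim that
$$\|x_{k+1}-x_k\|\le\kappa_L[\varphi(v_k)-\varphi(v_{k+1})]\qquad\text{if }x_k\in B\text{ and }0\le v_{k+1}\le v_k<\bar v.\tag{11}$$
Both sides vanish at an unsuccessful iteration. At a successful one we have $v_k>0$, and concavity, (9) and (5) give
$$\varphi(v_k)-\varphi(v_{k+1})\ge\varphi'(v_k)\,\eta_1P_k\ge\eta_1\kappa_B\|s_k\|.$$
This proves (11).

Choose $k_0$ with $v_{k_0}<\bar v$ and $\|x_{k_0}-x^*\|+\kappa_L\varphi(v_{k_0})<1$. By induction and summation of (11), all later iterates lie in $B$ and
$$\sum_{k\ge k_0}\|x_{k+1}-x_k\|\le\kappa_L\varphi(v_{k_0}).$$
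In particular, $x_k\to x^*$.

Suppose now that $x^*$ does not have the stated criticality property, and consider only large $k$. By Lemma 2.1(b), there is $c_3>0$ with
$$\Phi(x_k,r)\ge c_3r^2\qquad\text{for }0\le r\le1.\tag{12}$$
In the trust-region classes, $\upsilon_k$ is also bounded away from zero. By (9) and (12), $P_k\ge\kappa_Bc_3\|s_k\|^2$ when $\|s_k\|\le1$. On the other hand,
$$f(x_k+s_k)-m_k(x_k+s_k)\le f(x_k+s_k)-T(x_k,s_k)=o(\|s_k\|^2)$$
as $\|s_k\|\to0$, uniformly in $k$. By the definition of $\Delta_k$, or by (10), $\|s_k\|$ is uniformly small when $\delta_k$ is small.

Hence every iteration with sufficiently small $\delta_k$ is very successful, and (4) gives $\inf_k\delta_k>0$. It follows that infinitely many iterations are successful. It also follows from (12), using $p>2$ in class R, that $P_k^*$ is bounded away from zero. Then $f(x_k)\to-\infty$, which contradicts $x_k\to x^*$. $\square$

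The same estimate yields the capture property, which can fail for $\beta=0$ [15].

**Corollary 3.1** *Under the assumptions of Theorem 3.2, let $\bar x$ be a local minimizer of $f$, not necessarily isolated, and let $U$ be a neighborhood of $\bar x$. There is a neighborhood $V$ of $\bar x$ such that, if some iterate lies in $V$, then all later iterates lie in $U$ and converge to a point of $U$.*

*Proof* Let $B\subset U$ be a closed ball with center $\bar x$ and radius $2R$ on which $f\ge\bar f:=f(\bar x)$. We have $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)\succeq0$. Hence, by D2 and either the definition of $\Delta_k$ or (10), there is $R'\in(0,R]$ such that $\|x_k-\bar x\|\le R'$ implies $\|s_k\|\le R$. For such $k$ we have $x_{k+1}\in B$, and so $f(x_{k+1})\ge\bar f$. Take
$$V=\{x\in B:\ f(x)-\bar f<\bar v,\ \ \|x-\bar x\|+\kappa_L\varphi(f(x)-\bar f)<R'\},$$
with $\bar v$, $\varphi$ and $\kappa_L$ associated with this ball. By (11), $x_k\in V$ implies $x_{k+1}\in V$. Theorem 3.2 then gives convergence to a point of $B$. $\square$

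**Remark 3.3** The length estimate uses only that the actual decrease is at least a multiple of $\Phi(x_k,\|s_k\|)+\|s_k\|^4$. Thus bounded iterates of the classical trust-region method, with exact Hessians and steps satisfying (3), have finite length if acceptance also requires $f(x_k)-f(x_k+s_k)\ge c\|s_k\|^4$ for a fixed $c>0$. We also note that the borderline radius, proportional to $\|g_k\|^{1/2}$, is used by Jiang et al. [21] with a regularized model in order to obtain complexity bounds.

## 4 Non-convergence of the Iterates for $\beta<1/2$ and $p>4$

Our examples have a curved valley of Rosenbrock type, along which Newton's method advances slowly in a variable $t$. Two further variables have little effect on the function value, and one of them oscillates like $\cos(\frac14\log t)$. The idea of making the steps long in an auxiliary variable appears in the slow-convergence example of Cartis, Gould and Toint [22].

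### 4.1 A Family of Polynomials

Let $j\ge5$ be an odd integer. Write $x=(\xi,y)\in\mathbb R^4$ with $\xi=(t,z_1,z_2)$, and define
$$\begin{aligned}Q(\xi)&=t^2+4t^2\big(t^2z_1^2+tz_1z_2+z_2^2\big),\\ F(\xi)&=t^{3j+1}\left[\frac2{3j+1}+\frac12\big(33t^2z_1^2+28tz_1z_2+23z_2^2\big)\right],\\ f_j(x)&=F(\xi)+\tfrac12\big(Q(\xi)-y\big)^2.\end{aligned}\tag{13}$$
Since $3j+1$ is even and $33\cdot23>14^2$, the polynomial $f_j$ is nonnegative. It vanishes on the plane $t=y=0$.

For $t>0$, we use the notation
$$h=Q(\xi)-y,\qquad w=\frac h{t^{2j}},\qquad \zeta=\Big(z_1,\frac{z_2}t\Big),\qquad \Omega=t^{-\mathrm i/4}(\zeta_1+\mathrm i\zeta_2),$$
where $\mathrm i^2=-1$. Note that $|\Omega|=\|\zeta\|$. With $J=[0.9,1.1]$, let
$$\mathcal R=\{x:\ 0<t\le\bar t,\ \ \|\zeta\|\le2,\ \ w\in J\}.$$

The next result describes one Newton step from a point of $\mathcal R$, allowing for a small regularization.

**Lemma 4.1** *There exist $\bar t\in(0,1)$ and $\kappa\ge1$, depending only on $j$, such that the following holds for all $x\in\mathcal R$.*

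*(a) We have $\nabla^2f_j(x)\succ0$, and $s(\lambda)=-(\nabla^2f_j(x)+\lambda I)^{-1}\nabla f_j(x)$ satisfies $\|s(\lambda)\|\le\kappa t^{j-1}$ for all $\lambda\ge0$.*

*If moreover $0\le\lambda\le t^{2j+6}$, and the superscript $+$ refers to the point $x^+=x+s(\lambda)$, then:*

*(b) $\frac12t^j\le t-t^+\le2t^j\le\frac12t$;*

*(c) $|\Omega^+-\Omega|\le\kappa\,(t-t^+)$;*

*(d) $|w^+-w^{-2}|\le\kappa t$;*

*(e) $f_j(x^+)<T(x,s(\lambda))$, where $T$ is the Taylor model of $f_j$.*

*Proof* All constants in $O(\cdot)$ depend only on $j$, and $\bar t$ is taken sufficiently small. For $s=(s_\xi,s_y)$, the Taylor model is
$$T(x,s)=F+\nabla F^Ts_\xi+\tfrac12s_\xi^TMs_\xi+\tfrac12e(s)^2,\tag{14}$$
where
$$M=\nabla^2F+h\nabla^2Q,\qquad e(s)=h+\nabla Q^Ts_\xi-s_y.$$
Let $S=\operatorname{diag}(1,t^2,t)$ and
$$C=\begin{pmatrix}8&4\\4&8\end{pmatrix},\quad K=\begin{pmatrix}32&12\\12&16\end{pmatrix},\quad W=\begin{pmatrix}0&-1/4\\1/4&1\end{pmatrix},\quad N=\begin{pmatrix}2&t(K\zeta)^T\\tK\zeta&C\end{pmatrix}.$$
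The coefficients of $F$ were chosen so as to match $K+CW=\begin{pmatrix}33&14\\14&23\end{pmatrix}$. Differentiating (13) and then substituting $z_2=t\zeta_2$, we find
$$S^{-1}\nabla^2Q\,S^{-1}=N+O(t^2),\qquad S^{-1}\nabla^2F\,S^{-1}=O(t^{3j-1}),\tag{15}$$
$$S^{-1}\nabla F=t^{3j}\begin{pmatrix}2+O(t^2)\\t(K+CW)\zeta\end{pmatrix}=t^{3j}\left[N\begin{pmatrix}1\\tW\zeta\end{pmatrix}+O(t^2)\right].\tag{16}$$

*Part (a).* By (15), $S^{-1}MS^{-1}=h[N+O(t^2)]$. As $t\to0$, the eigenvalues of $N$ tend to $2$, $4$ and $12$. Hence $M\succeq hS^2\succeq0.9\,t^{2j+4}I$. For small $t$ we also have $\|\nabla Q\|\le1$, so that
$$\|s\|^2\le3\|s_\xi\|^2+2(\nabla Q^Ts_\xi-s_y)^2.$$
It follows from (14) that
$$\nabla^2f_j(x)\succeq0.3\,t^{2j+4}I.\tag{17}$$

The Newton step $s(0)$ is determined by $Ms_\xi=-\nabla F$ and $e(s)=0$. Put $d=t^{3j}/h=t^j/w$. By (16),
$$S\,s_\xi(0)=-d\left[\begin{pmatrix}1\\tW\zeta\end{pmatrix}+O(t^2)\right].\tag{18}$$
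Thus $\|s(0)\|=O(t^{j-1})$. Since $\|s(\lambda)\|\le\|s(0)\|$ for $\lambda\ge0$, part (a) follows.

*Part (b).* Let $0\le\lambda\le t^{2j+6}$ and $s=s(\lambda)$. By (17),
$$s-s(0)=-\lambda(\nabla^2f_j(x)+\lambda I)^{-1}s(0)=O(t^{j+1})=O(td).$$
Together with (18), this gives
$$s_t=-d\,[1+O(t)],\qquad s_{z_1}=\frac dt\left[\frac{\zeta_2}4+O(t)\right],\qquad s_{z_2}=-d\left[\frac{\zeta_1}4+\zeta_2+O(t)\right].\tag{19}$$
The first of these relations implies (b).

*Part (c).* We have $\zeta_1^+=\zeta_1+s_{z_1}$ and $\zeta_2^+=\zeta_2+(s_{z_2}-\zeta_2s_t)/t^+$. By (19),
$$\zeta_1^++\mathrm i\zeta_2^+=\Big(1-\frac{\mathrm id}{4t}\Big)(\zeta_1+\mathrm i\zeta_2)+O(d)=\Big(\frac{t^+}t\Big)^{\mathrm i/4}(\zeta_1+\mathrm i\zeta_2)+O(d).$$
Multiplying by $(t^+)^{-\mathrm i/4}$, which has modulus one, we get $\Omega^+=\Omega+O(d)$. Since $d=O(t-t^+)$, this is (c).

*Part (d).* By (19), $Ss_\xi=-d[(1,0,0)^T+O(t)]$. So (15) gives
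$$\tfrac12s_\xi^T\nabla^2Q\,s_\xi=d^2[1+O(t)].\tag{20}$$
The last row of the linear system defining $s(\lambda)$ reads $e(s)=\lambda s_y$, and hence $e(s)=O(t^{3j+5})$. Also $\|s\|^3=O(t^{3j-3})=O(td^2)$, because $j\ge5$. Therefore
$$h^+=e(s)+\tfrac12s_\xi^T\nabla^2Q\,s_\xi+O(\|s\|^3)=d^2[1+O(t)].\tag{21}$$
Dividing by $(t^+)^{2j}=t^{2j}[1+O(t)]$ proves (d).

*Part (e).* On the segment from $\xi$ to $\xi^+$, the third derivatives of $F$ are $O(t^{3j-2})$. So the error of the quadratic Taylor model of $F$ at $s_\xi$ is $O(t^{6j-5})$. By (14), (20) and (21),
$$\begin{aligned}f_j(x^+)-T(x,s)&=\tfrac12(h^+)^2-\tfrac12h\,s_\xi^T\nabla^2Q\,s_\xi-\tfrac12e(s)^2+O(t^{6j-5})\\&=t^{4j}\left[\frac{1-2w^3}{2w^4}+O(t)\right].\end{aligned}$$
This is negative for small $t$, since $2w^3>1.4$ on $J$. $\square$

### 4.2 Non-convergence Analysis

In the runs constructed below, all iterations are very successful, so the stepsize parameters can be prescribed in advance. Allowing them to grow lets us show in one argument that neither the thresholds nor D2 can be dropped.

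**Theorem 4.1** *Consider Algorithm 1 in any of the three classes, with exact steps ($\kappa_c=1$). Let $\{\delta_k\}$ be a given positive sequence such that $\delta_k\le\delta_{k+1}\le\gamma_4\delta_k$ for all $k$ and $\inf_kk^{-\nu}\delta_k>0$ for some $\nu\ge0$. Suppose that*
$$2\beta<1+\alpha\nu\ \ \text{in classes T1 and T2},\qquad p>4-\nu\ \ \text{in class R}.\tag{22}$$
*Then there exist an odd $j\ge5$, a constant $\Lambda\ge1$ and a point $x_1\in\mathbb R^4$ such that the run on $f=\Lambda f_j$ with these stepsize parameters has the following properties.*

*(a) For all $k$, $H_k\succ0$ and $\rho_k>1$. In particular, $\{\delta_k\}$ obeys (4). In classes T1 and T2, every step is the Newton step $-H_k^{-1}g_k$.*

*(b) The sequence $\{x_k\}$ is bounded. Its accumulation points form a segment of global minimizers of $f$, of length greater than one.*

*Proof* By (22), we can choose an odd $j\ge5$ such that, according to the class,
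$$2j\beta-\alpha\nu(j-1)\le j-1\qquad\text{or}\qquad(j-1)(p-2+\nu)\ge2j+6.\tag{23}$$
Let $\bar t$ and $\kappa$ be given by Lemma 4.1. Fix $t_1\in(0,\bar t\,]$ with $\kappa t_1\le1/20$. In the trust-region classes, require also that $\kappa t_1^{j-1}\le\delta_1^\alpha$. We consider the starting points
$$\xi_1=(t_1,1,0),\qquad y_1=Q(\xi_1)-w_1t_1^{2j},\qquad w_1\in J,$$
for which $|\Omega_1|=1$. A step from $x_k\in\mathcal R$ will be called *regular* if it equals $s(\lambda)$ for some $\lambda\in[0,t_k^{2j+6}]$.

*Choice of $\Lambda$.* Suppose that $x_1,\dots,x_k\in\mathcal R$ and that the first $k-1$ steps were regular and accepted. By Lemma 4.1(b), each of these steps satisfies
$$(t^+)^{1-j}-t^{1-j}\le(j-1)(t^+)^{-j}(t-t^+)\le(j-1)2^{j+1}.$$
Hence $t_k^{1-j}$ is at most a constant times $k$, and so
$$\delta_k\ge c_4\,t_k^{-\nu(j-1)},\tag{24}$$
where $c_4>0$ does not depend on $k$, $w_1$ or $\Lambda$.

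In classes T1 and T2, we have $\upsilon_k\ge|\partial f(x_k)/\partial y|\ge0.9\Lambda t_k^{2j}$. By (23) and (24),
$$\Delta_k\ge c_4^\alpha(0.9\Lambda)^\beta\,t_k^{j-1}.$$
If $\beta>0$, choose $\Lambda$ so that $c_4^\alpha(0.9\Lambda)^\beta\ge\kappa$. If $\beta=0$, take $\Lambda=1$ and note that $\Delta_k\ge\delta_1^\alpha\ge\kappa t_k^{j-1}$. In both cases the Newton step is feasible by Lemma 4.1(a), and hence $s_k=s(0)$.

In class R, the model is strictly convex, and its minimizer is $s_k=s(\lambda)$ with $\lambda=\|s_k\|^{p-2}/(\Lambda\delta_k)$. By Lemma 4.1(a), (24) and (23),
$$\lambda\le\frac{\kappa^{p-2}}{\Lambda c_4}\,t_k^{(j-1)(p-2+\nu)}\le t_k^{2j+6},$$
provided that $\Lambda\ge\kappa^{p-2}/c_4$.

With this $\Lambda$, the step $s_k$ is regular. Lemma 4.1(e) gives $f(x_k+s_k)<m_k(x_k+s_k)$, so $\rho_k>1$ and the step is accepted. By induction, whenever $x_1,\dots,x_k\in\mathcal R$, the first $k$ steps are regular and have ratios greater than one. Parts (b) and (c) of the lemma then give
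$$0<t_{k+1}<t_k\qquad\text{and}\qquad|\Omega_{k+1}-\Omega_1|\le\kappa t_1\le1/20.\tag{25}$$
Consequently, $x_{k+1}\in\mathcal R$ as soon as $w_{k+1}\in J$.

*Choice of $w_1$.* We construct nested compact intervals $J=J_1\supset J_2\supset\cdots$ with two properties. For $w_1\in J_k$, the points $x_1,\dots,x_k$ lie in $\mathcal R$ and depend continuously on $w_1$. Moreover, $w_1\mapsto w_k$ maps $J_k$ onto $J$.

Suppose that $J_k$ has been found. The step $s_k$ is continuous on $J_k$. This is clear for the Newton step. In class R it holds because $s_k$ is bounded and is the unique minimizer of a model depending continuously on $x_k$. Thus $w_{k+1}$ is continuous on $J_k$. By Lemma 4.1(d),
$$w_k=0.9\ \Rightarrow\ w_{k+1}\ge0.9^{-2}-0.05>1.1,\qquad w_k=1.1\ \Rightarrow\ w_{k+1}\le1.1^{-2}+0.05<0.9.$$
By the intermediate value theorem, $w_{k+1}$ maps some compact subinterval $J_{k+1}\subset J_k$ onto $J$. This completes the construction. Choose $w_1\in\bigcap_kJ_k$. Then $x_k\in\mathcal R$ for all $k$, which proves (a) and the boundedness of $\{x_k\}$.

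*Accumulation points.* By Lemma 4.1(b), $t_k\to0$ and $t_{k+1}/t_k\to1$. By Lemma 4.1(c) and (25), $\Omega_k$ converges to some $\Omega_*$ with $|\Omega_*|\ge0.95$. The coordinates $z_2=t\zeta_2$ and $y=Q-h$ of $x_k$ tend to zero, whereas
$$(z_1)_k=\operatorname{Re}\big(t_k^{\mathrm i/4}\Omega_k\big)=|\Omega_*|\cos\big(\tfrac14\log t_k+\arg\Omega_*\big)+o(1).$$
The phase tends to $-\infty$ with increments that tend to zero. Therefore the set of accumulation points is $\{(0,z_1,0,0):|z_1|\le|\Omega_*|\}$, and $f$ vanishes on this segment. $\square$

**Remark 4.1** With $\nu=0$, condition (22) reads $\beta<1/2$ or $p>4$. One may then take $\delta_k=\min\{\gamma_4^{k-1}\delta_1,\delta_{\max}\}$ for any $\delta_{\max}\ge\delta_1$, so both thresholds of Theorem 3.2 are sharp. In the trust-region classes, the example built for $\delta_k\equiv\delta_1$ works for every update consistent with (4), because larger radii leave the Newton steps unchanged. For the uncapped sequence $\delta_k=\gamma_4^{k-1}\delta_1$, any $\nu$ is admissible, and Theorem 4.1 applies to all $\beta$ and $p$. Table 1 collects these conclusions.

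**Table 1** Behavior of bounded iterates of Algorithm 1 under D1

| Class | Exponent | Bounded $\delta_k$ | Uncapped expansion by $\gamma_4$ |
|---|---|---|---|
| T1, T2 (includes the classical radius) | $0\le\beta<1/2$ | May not converge | May not converge |
| T1, T2 (includes the Fan–Yuan radius) | $1/2\le\beta\le1$ | Converge | May not converge |
| R (includes cubic regularization) | $2<p\le4$ | Converge | May not converge |
| R | $p>4$ | May not converge | May not converge |

**Remark 4.2** The starting point in Theorem 4.1 is specially selected, and we do not claim that convergence fails on an open set of starting points. The polynomials $f_j$ are not coercive. Adding $\max\{0,\|x\|^2-R^2\}^4$ with $R$ large gives a coercive $C^3$ semialgebraic function with the same iterates.

The analysis in [7] also allows less accurate steps and approximate Hessians. The last two remarks show that Theorem 3.2 does not extend to that generality. Both use $f(t,z)=t^q/q$ on $\mathbb R^2$, with $q\ge4$ even, $\delta_k\equiv1$ and a small $t_1>0$. In both, $t_k\downarrow0$, and hence $\sum_k(t_k-t_{k+1})/t_k=\infty$.

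**Remark 4.3** Condition (3) cannot be replaced by the Cauchy-type decrease conditions A5 or C5 of [7] when $\beta<1$. Choose $q$ with $(q-1)(1-\beta)\ge1$, and take
$$s_k=\big(-\|g_k\|,\ \pm\tfrac12\|g_k\|^\beta\big).$$
These steps are feasible. As $t_k\to0$, we have $P_k=(1-o(1))\|g_k\|^2$, $\tau_k=0$ and $\rho_k\to1$, so those conditions hold and all iterations are very successful. The increments of $z_k$ tend to zero, and their absolute values are at least $(t_k-t_{k+1})/(2t_k)$. The signs can therefore be chosen so that $z_k$ stays bounded and crosses $[0,1]$ infinitely often.

**Remark 4.4** For $\beta=1/2$ and for $3<p\le4$, exact Hessians cannot be replaced by bounded matrices $H_k$ satisfying $\|(\nabla^2f(x_k)-H_k)s_k\|=O(\|s_k\|^2)$, which is assumption H2 of [7]. Put $r=\|g_k\|^{1/2}$. Let $(\epsilon,\lambda)=(1/2,0)$ in the trust-region classes and $(\epsilon,\lambda)=((p-3)/2,\,r^{p-2})$ in class R. Choose $q$ with $\epsilon(q-1)\ge2$, so that $r^\epsilon\le t_k$, and take
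$$H_k=\operatorname{diag}(r^{1-\epsilon},0)-\lambda I,\qquad s_k=\big(-r^{1+\epsilon},\ \pm r\sqrt{1-r^{2\epsilon}}\big).$$
Then $\|s_k\|=r$, $(H_k+\lambda I)s_k=-g_k$ and $H_k+\lambda I\succeq0$. So $s_k$ solves the subproblem globally for either sign. For small $t_k$, we have $\|(\nabla^2f(x_k)-H_k)s_k\|\le3r^2$. The actual and predicted decreases are asymptotic to $r^{3+\epsilon}$ and $\frac12r^{3+\epsilon}$, so all iterations are very successful. Since $r\ge(t_k-t_{k+1})/t_k$, the signs can again be chosen to give bounded, non-convergent iterates.

## 5 Conclusions

We have studied when the iterates of NSC algorithms converge to a single point, assuming exact Hessians, a fixed fraction of the optimal model decrease and a bounded stepsize parameter. Under these assumptions, bounded iterates converge on all real-analytic functions, and on all $C^2$ functions definable on balls, if and only if $\beta\ge1/2$ in the trust-region classes, or $p\le4$ in the regularization class. Both thresholds come from the fourth-order remainder in the second-order KL inequality (5). Beyond the thresholds, or under uncapped geometric expansion of the stepsize parameter, convergence can fail for polynomials in four variables. Whether this failure can occur on an open set of starting points for every $\beta<1/2$ and every $p>4$ is a question that we leave open.

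## References

1. Toint, Ph.L.: Nonlinear stepsize control, trust regions and regularizations for unconstrained optimization. Optim. Methods Softw. **28**, 82–95 (2013)
2. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
3. Fan, J., Yuan, Y.: A new trust region algorithm with trust region radius converging to zero. In: Li, D. (ed.) Proceedings of the 5th International Conference on Optimization: Techniques and Applications, pp. 786–794. Hong Kong (2001)
4. Nesterov, Yu., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. Math. Program. **127**, 245–295 (2011)
6. Grapiglia, G.N., Yuan, J., Yuan, Y.: On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization. Math. Program. **152**, 491–520 (2015)
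7. Grapiglia, G.N., Yuan, J., Yuan, Y.: Nonlinear stepsize control algorithms: complexity bounds for first- and second-order optimality. J. Optim. Theory Appl. **171**, 980–997 (2016)
8. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Worst-case evaluation complexity of regularization methods for smooth unconstrained optimization using Hölder continuous gradients. Optim. Methods Softw. **32**, 1273–1298 (2017)
9. Łojasiewicz, S.: Une propriété topologique des sous-ensembles analytiques réels. In: Les Équations aux Dérivées Partielles, pp. 87–89. CNRS, Paris (1963)
10. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier **48**, 769–783 (1998)
11. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
12. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129 (2013)
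13. Noll, D., Rondepierre, A.: Convergence of linesearch and trust-region methods using the Kurdyka–Łojasiewicz inequality. In: Computational and Analytical Mathematics, pp. 593–611. Springer, New York (2013)
14. Zhou, Y., Wang, Z., Liang, Y.: Convergence of cubic regularization for nonconvex optimization under KŁ property. arXiv:1808.07382 (2018)
15. Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023)
16. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137 (2026)
17. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. SIAM J. Optim. **30**, 513–541 (2020)
18. Curtis, F.E., Lubberts, Z., Robinson, D.P.: Concise complexity analyses for trust region methods. Optim. Lett. **12**, 1713–1724 (2018)
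19. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
20. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Am. Math. Soc. **362**, 3319–3363 (2010)
21. Jiang, Y., He, C., Zhang, C., Ge, D., Jiang, B., Ye, Y.: Beyond nonconvexity: a universal trust-region method with new analyses. arXiv:2311.11489 (2023)
22. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
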